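# A circle theorem for the permanent of random tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a tensor of order $d\ge3$ and dimension $n$ whose entries are i.i.d. with mean $0$, variance $1$ and finite third absolute moment, and let $J$ be the all-ones tensor. We ask how $\operatorname{per}(A+\mu J)$ turns into $\operatorname{per}(A)$ as the mean $\mu$ shrinks. For fixed $d$ and standard complex Gaussian entries, we prove that this happens abruptly, across a circle in the $\mu$-plane. The ratio of the two permanents tends to $1$ inside the circle and is exponentially large outside, and at least $(\frac12-o(1))n$ zeros accumulate on the circle. If $d\to\infty$, then for every entry distribution as above the zeros are asymptotically uniform on the circle of radius $\mu_n=(n!)^{-(d-1)/(2n)}$. For subgaussian entries and $d\ge\ln\ln n+3\ln\ln\ln n$, every zero has modulus $(1+o(1))\mu_n$, which gives a deterministic quasi-polynomial time approximation whenever $|\mu|\ge(1+\varepsilon)\mu_n$. For complex Gaussian entries and $d\le\ln\ln n$, some zero stays away from this circle. All statements hold with probability $1-o(1)$.

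## 1. Introduction

A complex *tensor* of order $d$ and dimension $n$ is an array $A=(a_{i_1\dots i_d})$ whose indices range over $\{1,\dots,n\}$. Its *permanent* [3] is
$$\operatorname{per}(A)=\sum_{\pi_2,\dots,\pi_d}\ \prod_{i=1}^n a_{i\pi_2(i)\dots\pi_d(i)},$$
where $\pi_2,\dots,\pi_d$ are permutations. A tensor with i.i.d. entries of mean $\mu$ can be written as $A+\mu J$, where $A$ is centered and every entry of $J$ is $1$. Its permanent is a polynomial of degree $n$ in $\mu$.

Barvinok showed how zero-free regions of such polynomials lead to approximation algorithms, for both matrices and tensors [1]. In 2018, Eldar and Mehraban combined his method with Jensen's formula to handle random matrices of mean $1/\operatorname{polyloglog}(n)$ [4]. They also reduced the zero-mean problem to the problem with a sufficiently small mean. In 2021, Ji, Jin and Lu reached mean $1/\operatorname{polylog}(n)$ [6]. In 2026, Koehler and Leung proved that for complex Gaussian matrices all the zeros have modulus $\tilde O(n^{-1/3})$, and that most have modulus $\Theta(n^{-1/2})$ [8]. They later established anticoncentration for zero-mean Gaussian matrices [9].

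For $d\ge3$, Nobakht-Kooshkghazi and Afshin [11] extended the algorithm of [6] to tensors of at most polylogarithmic order, under the condition $|\mu|\ge(\ln n/(d-1)^6)^{-c}$ with $c<\frac18$. In that range the permanent is a perturbation of $\operatorname{per}(\mu J)$. For very small $\mu$ it is a perturbation of $\operatorname{per}(A)$. This suggests a question which, as far as we know, has not been considered: *is the passage between the two regimes gradual, or is there a critical mean?*

We show that for complex Gaussian tensors of every fixed order $d\ge3$ there is a critical modulus, and that asymptotically at least half of the zeros have that modulus. For growing order we identify it as $\mu_n=(n!)^{-(d-1)/(2n)}$, for general entries. We also find the order at which the last zeros of a complex Gaussian tensor join the circle: it is $(1+o(1))\ln\ln n$. Above this order, the admissible mean improves from the range of [11] to $(1+\varepsilon)\mu_n$ for subgaussian entries. At $(1-\varepsilon)\mu_n$ the problem is already equivalent to the zero-mean problem.

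Zeros that accumulate on a curve are the usual signature of a first-order phase transition [2], as in the Lee–Yang circle theorem [10]. Circles of zeros also occur for random polynomials with independent coefficients [7], but our coefficients are dependent. Hughes and Nikeghbali [5] allow dependence when no coefficient is exponentially larger than the two extreme ones. Our weak limit for $d\to\infty$ follows that principle. At fixed order some coefficients have exponentially large variance, so we use a gap in the coefficients together with concentration. To locate all the zeros, we use a backward induction on mean squares of subpermanents.

Section 2 computes the variances of the coefficients, and Section 3 states the results. Sections 4, 5 and 6 contain the technical lemmas. Section 7 assembles the proofs and gives the algorithm, and Section 8 lists what remains open.

## 2. Preliminary

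We first fix notation and then expand the permanent in powers of the mean.

Limits are taken as $n\to\infty$, and $d\ge3$ may depend on $n$ unless it is said to be fixed. "With high probability" (w.h.p.) means with probability $1-o(1)$. We write $X_n=O_P(t_n)$ if $\limsup_n\mathbb P(|X_n|>Ct_n)\to0$ as $C\to\infty$. Also $n^{\underline k}=n!/(n-k)!$ and $N=(n!)^{d-1}$.

**Definition 2.1.** Let $V$ be the disjoint union of $d$ copies $V_1,\dots,V_d$ of $\{1,\dots,n\}$. A *cell* $I$ is a subset of $V$ with one vertex in each $V_i$, so cells index the entries of a tensor. The cells containing a given vertex of $V_i$ form a *hyperplane of type $i$*. A *matching* $S$ is a set of disjoint cells, and $a_S=\prod_{I\in S}a_I$.

Thus $\operatorname{per}(A)$ is the sum of $a_S$ over the $N$ matchings of size $n$, which are called *perfect*.

**Definition 2.2.** An *entry distribution* is the law of a complex random variable $a$, not depending on $n$, with $\mathbb Ea=0$, $\mathbb E|a|^2=1$ and $\mathbb E|a|^3<\infty$. It is *subgaussian* if $\mathbb E\exp(c|a|^2)<\infty$ for some $c>0$. It is *complex Gaussian* if it has density $\pi^{-1}e^{-|x|^2}$.

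The entries of $A$ are i.i.d. samples from an entry distribution. We will use the Efron–Stein inequality. If $X$ has independent coordinates and $X^{(i)}$ is obtained by resampling the $i$th one, then
$$\operatorname{Var}f(X)\le\sum_i\mathbb E\operatorname{Var}\big(f(X)\mid X_j,\ j\ne i\big)=\frac12\sum_i\mathbb E|f(X)-f(X^{(i)})|^2 .$$
Summing over an orthonormal basis extends it to functions with values in a Hilbert space.

Put
$$\mu_n=(n!)^{-\frac{d-1}{2n}},\qquad F(w)=\frac{\operatorname{per}(A+w\mu_nJ)}{\sqrt N}=\sum_{m=0}^nb_mw^m,$$
and let $\zeta_1,\dots,\zeta_n$ be the zeros of $F$, with multiplicity. If $d\ln n=o(n)$, Stirling's formula gives $\mu_n=(1+o(1))(e/n)^{(d-1)/2}$.

**Lemma 2.3.** *The polynomial $F$ is monic, and its coefficients are orthogonal in $L^2$. Moreover,*
$$\sigma_m^2:=\mathbb E|b_m|^2=\binom nm q_m^{d-1},\qquad q_m:=\frac{m!}{(n!)^{m/n}}\le e^{-\min(m,n-m)/4}.$$

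*Proof.* A matching of size $n-m$ lies in $(m!)^{d-1}$ perfect matchings. Hence
$$b_m=N^{-1/2}\mu_n^m(m!)^{d-1}\sum_{|S|=n-m}a_S .$$
The variables $a_S$ are orthonormal, and the sum has $\binom nm(n!/m!)^{d-1}$ terms. This gives everything except the bound on $q_m$.

The sequence $\ln m!-m^2/(2n)$ is convex on $0\le m\le n$, since $\ln(1+1/m)\ge1/n$ for $1\le m<n$. Comparing it with its chord gives $\ln q_m\le-m(n-m)/(2n)$, which suffices. ∎

The exponential size of $\sigma_m$ is described by
$$g_d(x)=(d-2)\ln x-\frac{1-x}{x}\ln(1-x)\quad(0<x<1),\qquad g_d(1)=0 .$$
Let $\alpha_d$ be the smallest zero of $g_d$ in $(0,1]$, and let $s_d=\exp(-\frac12\max g_d)$.

The term $-\frac{1-x}x\ln(1-x)$ lies in $[0,1]$ and tends to $0$ as $x\to1$. It follows that $g_d<0$ on $(0,\alpha_d)$, that $e^{-1/2}\le s_d\le1$, and that $\alpha_d,s_d\to1$ as $d\to\infty$. The function $xg_3(x)$ is strictly convex on $(0,\frac12)$ and vanishes at both ends. Since $g_d$ decreases with $d$, we get $\alpha_d\ge\alpha_3=\frac12$. Numerically, $s_3\approx0.91$, $\alpha_4\approx0.84$ and $\alpha_5\approx0.95$.

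**Lemma 2.4.** *Fix $d_0\ge3$, $r>0$ and $\alpha\in(0,1]$ such that $g_{d_0}+2\ln r<0$ on $(0,\alpha]$. Then, uniformly in $d\ge d_0$,*
$$\mathbb E\sum_{1\le m\le\alpha n}|b_m|r^m\le\sum_{1\le m\le\alpha n}\sigma_mr^m\longrightarrow0 .$$
*This applies when $\alpha=1$ and $r<s_{d_0}$, and also when $\alpha<\alpha_{d_0}$ and $r=1$.*

*Proof.* Since $q_m\le1$, we may take $d=d_0$. Put $x=m/n$. The bounds $\binom nm\le x^{-m}(1-x)^{-(n-m)}$ and $q_m\le e\sqrt m\,x^m$ give
$$\sigma_m^2r^{2m}\le(e\sqrt m)^{d-1}\exp\big(m(g_d(x)+2\ln r)\big).$$
As $g_d(x)\to-\infty$ for $x\to0$, the right side tends to $0$ for each fixed $m$. For the same reason, $g_d+2\ln r\le-c$ on $(0,\alpha]$ for some $c>0$. Dominated convergence finishes the proof. ∎

Both lemmas use only the mean and variance of the entries.

## 3. Summary of the main result

Our first theorem concerns tensors of fixed order.

**Theorem 3.1.** *Fix $d\ge3$, let the entries be complex Gaussian, and put $\delta_n=n^{-1/6}$. There are deterministic radii $r_n$ with*
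$$s_d\le\liminf r_n\le\limsup r_n<1$$
*such that the following hold for all fixed $\alpha\in(0,\alpha_d)$ and $\varepsilon>0$.*

*(a) $F(w)/F(0)\to1$ in probability, uniformly on $|w|\le r_ne^{-\delta_n}$. In particular, w.h.p. this disk contains no zero.*

*(b) W.h.p. at least $\alpha n$ zeros satisfy $r_ne^{-\delta_n}<|\zeta_j|<r_ne^{\delta_n}$. For each fixed arc of angle $\theta$, w.h.p. at least $\alpha\theta n/(2\pi)$ zeros have their argument in the arc and satisfy $\big||\zeta_j|-r_n\big|<\varepsilon$.*

*(c) For every deterministic sequence $w_n$ with $|w_n|\ge(1+\varepsilon)r_n$, w.h.p. $|F(w_n)/F(0)|\ge(1+\varepsilon)^{\alpha n}$.*

*(d) For each $r>0$ there is $c=c(d,r)>0$ such that w.h.p. at least $cn$ zeros have modulus greater than $r$.*

So at fixed order the circle carries asymptotically at least half of the zeros, but a positive proportion lie outside it. The second theorem describes how these disappear as the order grows.

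**Theorem 3.2.** *Let $d=d(n)\ge3$.*

*(a) If $d\to\infty$, then for every entry distribution the empirical measure of the $\zeta_j$ converges weakly, in probability, to the uniform measure on the unit circle. For each fixed $\varepsilon\in(0,1)$, $F(w)/F(0)\to1$ in probability, uniformly on $|w|\le1-\varepsilon$.*

*(b) If $d\ge\ln\ln n+3\ln\ln\ln n$ and the entries are subgaussian, then $\max_j\big||\zeta_j|-1\big|\to0$ in probability.*

*(c) If $d\le\ln\ln n$ and the entries are complex Gaussian, then w.h.p. $\min_j|\zeta_j|<1.01$ and $\max_j|\zeta_j|>1.1$.*

The circle arises as follows. By Lemma 2.4, the terms of $F$ with degrees between $1$ and $\alpha n$ are negligible on the unit disk. Section 4 shows that $b_0$ has order one. The remaining part of $F$ vanishes to order more than $\alpha n$ at the origin, so its maximum modulus passes from negligible to dominant within a thin annulus. The estimates of Section 5 let us count the zeros in that annulus by Jensen's formula. This argument needs $d\ge3$, because $g_2>0$ on $(0,1)$. Section 6 gives the separate argument for Theorem 3.2(b).

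## 4. Estimation of the constant coefficient

Here we show that $b_0=\operatorname{per}(A)/\sqrt N$ is rarely small. The fourth-moment count adapts the classical one for random determinants [12].

Expand $b_0=\sum_Ia_Iy_I$ along the last hyperplane of type $1$. The $y_I$ are independent of that hyperplane. Put $Q=\sum_I|y_I|^2$ and $Q'=\sum_I|y_I|^4$.

**Lemma 4.1.** *Allow the law of the entries to depend on $n$, with mean $0$, variance $1$ and $\mathbb E|a|^4=o(n^{d/3})$. Then $Q\to1$ and $Q'\to0$ in probability.*

*Proof.* Let $\xi=\mathbb Ea^2$, $\kappa=\mathbb E|a|^4-2-|\xi|^2$ and $K=\max(1,|\kappa|)$. For any four cells,
$$\mathbb E\big[a_{I_1}\overline{a_{I_2}}a_{I_3}\overline{a_{I_4}}\big]=\delta_{12}\delta_{34}+\delta_{14}\delta_{23}+|\xi|^2\delta_{13}\delta_{24}+\kappa\,\delta_{1234},$$
where each $\delta$ indicates equality of the listed cells.

Write $\mathbb EQ^2$ and $\mathbb EQ'$ as sums over four perfect matchings, and apply this identity in each of the first $n-1$ hyperplanes of type $1$. Each of these hyperplanes receives one of the labels $12|34$, $14|23$, $13|24$, $1234$. The last hyperplane has weight $1$, with label $12|34$ in $\mathbb EQ^2$ and label $1234$ in $\mathbb EQ'$. Let $R_1,\dots,R_4$ be the label classes and $k_1,\dots,k_4$ their sizes. The weight of a labeling has modulus at most $K^{k_4}$.

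In each of the other $d-1$ coordinates, we must count permutations $\pi_1,\dots,\pi_4$ that satisfy the equalities given by the labels. Two blocks of different labels always intersect. So $\pi_i(x)=\pi_j(x')$ with $x,x'$ in different classes would force $\pi_l(x)=\pi_l(x')$ for some $l$, which is impossible. The four sets $\bigcup_i\pi_i(R_t)$ are therefore disjoint, and so $\pi_i(R_t)$ does not depend on $i$. After choosing $\pi_1$, there is one free bijection on each of $R_1,R_2,R_3$. The count is $n!\,k_1!k_2!k_3!$.

A labeling thus contributes its weight times $(k_1!k_2!k_3!/n!)^{d-1}$. The labeling with $k_1=n$ contributes $1$ to $\mathbb EQ^2$. Hence both $|\mathbb EQ^2-1|$ and $\mathbb EQ'$ are at most
$$\Delta=\sum_{\substack{k_1+\dots+k_4=n\\k_1,k_2,k_3<n}}\frac{K^{k_4}}{k_4!}\Big(\frac{k_1!k_2!k_3!}{n!}\Big)^{d-2}.$$

Let $u_m=\sum_{k_1+k_2+k_3=m}k_1!k_2!k_3!/m!$. For large $m$, three terms equal $1$, boundedly many are $O(1/m)$, and the other $O(m^2)$ terms are at most $1/\binom m3$. So $u_m=3+O(1/m)$. Using $n^{\underline j}\ge(n/e)^j$, we get
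$$\Delta\le u_n-3+\sum_{j=1}^n\frac{u_{n-j}K^j}{j!\,(n^{\underline j})^{d-2}}\le O(1/n)+C\Big(\exp\big(K(e/n)^{d-2}\big)-1\Big).$$
This tends to $0$, because $K=o(n^{d/3})$ and $n^{d/3}(e/n)^{d-2}=e\,(en^{-2/3})^{d-3}\le e$ for $n\ge5$. Since $\mathbb EQ=1$, the lemma follows. ∎

**Lemma 4.2.** *For every entry distribution and every sequence $d\ge3$, we have $\ln|b_0|=O_P(1)$.*

*Proof.* As $\mathbb E|b_0|^2=1$, only a lower bound is needed. First consider laws as in Lemma 4.1 with uniformly bounded third absolute moments. Given the $y_I$, one of $\operatorname{Re}b_0$ and $\operatorname{Im}b_0$ has variance at least $Q/2$. The Berry–Esseen theorem and the bound $\sum|y_I|^3\le\sqrt{QQ'}$ give
$$\mathbb P\big(|b_0|\le t\mid(y_I)\big)\le Ct/\sqrt Q+C\sqrt{Q'}/Q .$$
So $\limsup_n\mathbb P(|b_0|\le t)\le Ct$.

For a general entry distribution, put $\lambda=n^{d/3}$ and $a'=a1_{|a|\le\lambda}$. Truncation changes some entry with probability at most $\mathbb E[|a|^3 1_{|a|>\lambda}]=o(1)$. The mean $\nu$ of $a'$ is $O(\lambda^{-2})$, which is $o(\mu_n)$ because $\mu_n\ge n^{-(d-1)/2}$. Its variance is $s^2=1-O(1/n)$. By dominated convergence, $\mathbb E|a'|^4=o(\lambda)$.

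The first paragraph therefore applies to the entries $(a'-\nu)/s$. Let $\tilde F$ be their polynomial. W.h.p. $b_0=s^n\tilde F(\nu/(s\mu_n))$. Here $s^n$ is bounded away from $0$. By Lemma 2.4 with $d_0=3$, $\alpha=1$ and $r=\frac12$, the difference $\tilde F(\nu/(s\mu_n))-\tilde F(0)$ tends to $0$ in probability. The lower bound follows. ∎

## 5. Estimation using Gaussian hyperplanes

Throughout this section the entries are complex Gaussian, $G$ is a variable with the same law, and constants do not depend on $d$. For $r>0$ put $M(r)=\max_{|w|=r}|F(w)|$ and
$$L(r)=\frac1{2\pi}\int_0^{2\pi}\ln|F(re^{i\vartheta})|\,d\vartheta=\sum_j\ln\max(r,|\zeta_j|).\tag{5.1}$$
The second equality is Jensen's formula.

Let $\Phi(r)=\mathbb EL(r)$. By (5.1), $\Phi$ is nondecreasing and $n$-Lipschitz in $\ln r$. Since $e^{i\vartheta}A$ has the same law as $A$, we have $\mathbb E\ln|F(w)|=\Phi(|w|)$. The logarithms below are square integrable, as they come from nonzero polynomials in Gaussian variables.

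**Lemma 5.1.** *For all $w$, $\operatorname{Var}\ln|F(w)|\le Cn$. For every deterministic sequence $r=r(n)>0$,*
$$L(r)=\Phi(r)+O_P(n^{1/2}),\qquad\ln M(r)=\Phi(r)+O_P(n^{3/4}).$$

*Proof.* For $c\in\mathbb C$, let $Z=|c+G|/\max(1,|c|)$. Then $Z\le1+|G|$, and the Gaussian density gives $\mathbb P(Z\le t)\le2t^2$ for $t\le\frac12$. Hence $\sup_c\operatorname{Var}\ln|c+G|<\infty$. Given all hyperplanes of type $1$ but one, $F(w)$ is an affine function of a complex Gaussian variable. The Efron–Stein inequality now gives the variance bound.

Let $Y(r)$ be the average of $\big|\ln|F|-\Phi(r)\big|$ over $|w|=r$. Then $\mathbb EY(r)\le C\sqrt n$, which proves the claim on $L$. Put $r'=(1+n^{-1/4})r$. Since $\ln|F|$ is subharmonic, it is at most its Poisson integral over $|w|=r'$. Thus
$$L(r)\le\ln M(r)\le\Phi(r')+\frac{r'+r}{r'-r}Y(r')\le\Phi(r)+n^{3/4}+3n^{1/4}Y(r').\qquad∎$$

Define the increasing function $\psi(t)=\mathbb E\ln^+(\sqrt t\,|G|)$. Considering the event $t|G|^2\ge1+t$ shows that
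$$\psi(t)\ge\tfrac12e^{-1-1/t}\ln(1+t)>0.\tag{5.2}$$

**Lemma 5.2.** *For every $r>0$,*
$$\psi\big(e^{1-d}r^{-2}\big)\le\frac{\Phi(r)}n-\ln r\le\frac12\ln(1+r^{-2}).$$

*Proof.* Let $|w|=r$. Lemma 2.3 gives $\mathbb E|F(w)|^2\le(1+r^2)^n$, and the upper bound follows by concavity of the logarithm.

For the lower bound, let $F_k$ be the value of $F(w)$ when the hyperplanes $k+1,\dots,n$ of type $1$ of $A$ are replaced by zeros. Then $F_0=w^n$. Expansion along hyperplane $k$ gives
$$F_k=\sum_I(a_I+w\mu_n)x_I,\qquad F_{k-1}=w\mu_n\sum_Ix_I,$$
where the $n^{d-1}$ numbers $x_I$ depend only on the earlier hyperplanes. Given these, $F_k$ has the law of $F_{k-1}+\beta G$, where
$$\beta^2=\sum_I|x_I|^2\ge\frac{|F_{k-1}|^2}{n^{d-1}\mu_n^2r^2}\ge e^{1-d}r^{-2}|F_{k-1}|^2 .$$
Averaging over the argument of $G$ shows that $\mathbb E\ln|1+cG|=\psi(|c|^2)$. So each step increases $\mathbb E\ln|F_k|$ by at least $\psi(e^{1-d}r^{-2})$. ∎

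## 6. Estimation using averages over subtensors

Our aim now is to exclude large zeros. In this section the entries are subgaussian, and constants may depend on their law.

**Lemma 6.1.** *For finitely many deterministic vectors $x_I$ in a complex Hilbert space, with probability at least $1-n^{-10}$,*
$$\Big\|\sum_Ia_Ix_I\Big\|^2\le C_0\ln n\sum_I\|x_I\|^2 .$$

*Proof.* For scalars $t_I$ and $p\ge2$, the subgaussian Khintchine inequality [13, Section 2.6] states that $(\mathbb E|\sum a_It_I|^p)^{2/p}\le Cp\sum|t_I|^2$. Apply it to each coordinate and use the triangle inequality in $L^{p/2}$. This gives the same bound for vectors. Now use Markov's inequality with $p=10\ln n$. ∎

For the next lemma, suppose that
$$\ln\ln n+3\ln\ln\ln n\le d\le5\ln n.\tag{6.1}$$
Fix $\delta\in(0,1)$ and set
$$\ell=\lfloor\delta n/d\rfloor,\qquad m_0=n-\ell,\qquad R=(m_0!)^{\frac{d-1}{2m_0}},\qquad\tau=2C_0e^{1-d}\ln n .$$
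Stirling's formula and (6.1) give, for large $n$,
$$R\mu_n\to e^{-\delta/2},\qquad R^2m_0^{1-d}\le2e^{1-d},\qquad d^2\tau\to0,\qquad\ell/\ln n\to\infty.\tag{6.2}$$
We work with
$$P(z)=\frac{\operatorname{per}(J+zA)}N=\prod_j(1-\mu_n\zeta_jz).$$

**Lemma 6.2.** *Let $\Gamma$ be a deterministic circle contained in $|z|\le R$, and let $\|\cdot\|$ be the $L^2$ norm for its uniform probability measure. For large $n$, uniformly in $\Gamma$, with probability at least $1-n^{-6}$,*
$$\|P'\|\le\frac{2n\sqrt\tau}R\big(\|P\|+2^{-\ell}\big).$$

*Proof.* A *box of size $m$* is a set $U\subseteq V$ with $m$ vertices in each $V_i$. Let $P_U(z)$ be the permanent of the subtensor of $J+zA$ on $U$, divided by $(m!)^{d-1}$. Let $B_m^2$ be the average of $\|P_U\|^2$ over boxes of size $m$, so that $B_n=\|P\|$.

Expansion along the hyperplane of $v\in U$ gives $P_U=T_{U,v}+zD_{U,v}$, where
$$T_{U,v}=m^{1-d}\sum_{I:\ v\in I\subseteq U}P_{U\setminus I},\qquad D_{U,v}=m^{1-d}\sum_{I:\ v\in I\subseteq U}a_IP_{U\setminus I}.$$
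The polynomial $T_{U,v}$ depends on the pair $(U,v)$ only through $U\setminus\{v\}$. Therefore
$$P_U-P_{U'}=z(D_{U,v}-D_{U',v'})\quad\text{if }U\setminus\{v\}=U'\setminus\{v'\}.\tag{6.3}$$

*Step 1: the terms $D_{U,v}$ are small on average.* Fix $v$ and $m$ with $m_0<m\le n$. Take the direct sum of copies of $L^2(\Gamma)$ indexed by the boxes $U\ni v$ of size $m$. For $I\ni v$, let $x_I$ have component $P_{U\setminus I}$ if $I\subseteq U$, and $0$ otherwise. These vectors are independent of the hyperplane of $v$. By Lemma 6.1, with probability at least $1-n^{-10}$,
$$\sum_{U\ni v}\|D_{U,v}\|^2\le C_0m^{2-2d}\ln n\sum_{U\ni v}\ \sum_{I:\ v\in I\subseteq U}\|P_{U\setminus I}\|^2 .$$
Assume that this holds for all of the at most $dn^2$ pairs $(v,m)$. Summing over $v\in V_i$ and using (6.2), we obtain
$$R^2\mathop{\rm avg}_{U,\ v\in U\cap V_i}\|D_{U,v}\|^2\le\tau B_{m-1}^2\qquad(1\le i\le d,\ \ m_0<m\le n),\tag{6.4}$$
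where $U$ ranges over boxes of size $m$.

*Step 2: a three-term inequality.* Let $m_0+2\le m\le n$. Choose a uniform box $U$ of size $m$ and a uniform cell $I\subseteq U$. Let $\bar P_U$ be the average of $P_{U\setminus I}$ over $I$. Averaging the expansion over $v\in U\cap V_1$ gives
$$P_U=\bar P_U+z\mathop{\rm avg}_vD_{U,v}.$$
By (6.4), the root mean square of $\|\bar P_U\|$ is at most $B_m+\sqrt\tau B_{m-1}$.

Given $U$, the $d$ coordinates of $I$ are independent. Resample coordinate $i$ to obtain $I'$. If $I'\ne I$, then (6.3) applies to the boxes $U\setminus I$ and $U\setminus I'$. By symmetry, each of these, together with its exchanged vertex, is a uniform box of size $m-1$ with a uniform vertex in $V_i$. So (6.4) gives
$$\mathop{\rm avg}\|P_{U\setminus I}-P_{U\setminus I'}\|^2\le4\tau B_{m-2}^2 .$$
The Efron–Stein inequality in the coordinates of $I$ now yields $\mathop{\rm avg}\|P_{U\setminus I}-\bar P_U\|^2\le2d\tau B_{m-2}^2$. By the triangle inequality,
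$$B_{m-1}\le B_m+\sqrt\tau\,B_{m-1}+\sqrt{2d\tau}\,B_{m-2}.$$
For large $n$ this implies $\frac34B_{m-1}\le B_m+\frac1{12}B_{m-2}$. So if $B_{m-1}>2B_m$, then $B_{m-2}\ge3B_{m-1}>2B_{m-1}$. Iterating downward from $m=n$, we conclude that
$$B_{n-1}\le\max\big(2B_n,\ 3^{1-\ell}B_{m_0}\big).\tag{6.5}$$

*Step 3: the last level.* Let $U$ have size $m_0$ and let $|z|\le R$. Lemma 2.3, in dimension $m_0$ and order $d$, gives
$$\mathbb E|P_U(z)|^2\le\sum_j\binom{m_0}je^{-(d-1)\min(j,m_0-j)/4}\le2\exp\big(ne^{-(d-1)/4}\big)=e^{o(\ell)}.$$
With probability at least $1-n^{-10}$ we therefore have $B_{m_0}^2\le n^{10}e^{o(\ell)}=e^{o(\ell)}$. Then (6.5) gives $B_{n-1}\le2(\|P\|+2^{-\ell})$.

Finally, $P'=\sum_{v\in V_1}D_{V,v}$, so (6.4) gives $\|P'\|\le n\sqrt\tau B_{n-1}/R$. The total failure probability is at most $(dn^2+1)n^{-10}\le n^{-6}$. ∎

**Lemma 6.3.** *If $d\ge\ln\ln n+3\ln\ln\ln n$, then for each fixed $\varepsilon>0$, w.h.p. $\max_j|\zeta_j|\le1+\varepsilon$.*

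*Proof.* By passing to subsequences, we may treat two ranges of $d$ separately.

Suppose first that $d>5\ln n$. Lemma 2.3 gives $\sigma_m^2\le(e/n)^{\min(m,n-m)/4}$, so $\sum_{0<m<n}|b_m|\to0$ in probability. For $|w|\ge1+\varepsilon$,
$$|w^{-n}F(w)-1|\le|b_0|(1+\varepsilon)^{-n}+\sum_{0<m<n}|b_m|,$$
and the right side is less than $1$ w.h.p.

Now suppose that (6.1) holds, and put $h=10R/\ell$. Consider the lattice points $z_0\in h\mathbb Z+ih\mathbb Z$ with $|z_0|\le R-h$. There are at most $n^2$ of them. So w.h.p. Lemma 6.2 holds on every circle $|z-z_0|=h$.

Write $P(z)=\sum_jp_j(z-z_0)^j$ and $\omega=\sum_{j\ge1}|p_j|h^j$. By the Cauchy–Schwarz inequality and Parseval's identity,
$$\omega\le2h\|P'\|\le\frac{40n\sqrt\tau}{\ell}\big(|P(z_0)|+\omega+2^{-\ell}\big).$$
The factor in front tends to $0$ by (6.2). Hence, for large $n$, the bound $|P(z_0)|\ge2^{-\ell}$ implies $\omega\le|P(z_0)|/2$. In that case $|P|\ge|P(z_0)|/2$ throughout $|z-z_0|\le h$.

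Each of our lattice points is joined to $0$ by a monotone lattice path with at most $2R/h=\ell/5$ steps, and this path stays in $|z|\le R-h$. Since $P(0)=1$, induction along the path gives $|P(z_0)|\ge2^{-\ell/5}$. Thus $P$ has no zero in any of the small disks, and these cover $|z|\le R-2h$. It follows that
$$\max_j|\zeta_j|\le\frac1{\mu_n(R-2h)}=e^{\delta/2}+o(1).$$
As $\delta$ is arbitrary, the proof is complete. ∎

## 7. The main theorems and the algorithm

We now combine the lemmas, beginning with fixed order.

*Proof of Theorem 3.1.* By continuity and Lemma 5.2, we can choose $r_n$ with
$$\Phi(r_n)=n^{4/5}.$$
That lemma also gives $\ln r_n+\psi(e^{1-d}r_n^{-2})\le n^{-1/5}$. Hence $r_n\le2$ for large $n$, and then $\limsup r_n\le\exp(-\psi(e^{1-d}/4))<1$.

For fixed $r<s_d$, Lemmas 2.4 and 4.2 give $\ln M(r)=O_P(1)$. By Lemma 5.1, $\Phi(r)=O(n^{3/4})$, so $r_n>r$ for large $n$. This proves the bounds on $r_n$.

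(a) Fix $\alpha'$ with $\alpha<\alpha'<\alpha_d$. Put
$$k=\lfloor\alpha'n\rfloor+1,\qquad H(w)=\sum_{m\ge k}b_mw^m,\qquad M_H(r)=\max_{|w|=r}|H(w)| .$$
By Lemma 2.4,
$$\sup_{|w|\le1}|F(w)-b_0-H(w)|\to0\quad\text{in probability}.\tag{7.1}$$
In particular, $\sup_{r\le1}|M(r)-M_H(r)|=O_P(1)$. Lemma 5.1 then shows that w.h.p.
$$\tfrac12n^{4/5}\le\ln M_H(r_n)\le2n^{4/5}.$$
By the maximum principle, $M_H(r)/r^k$ is nondecreasing. Consequently, w.h.p.
$$\ln M_H(r_ne^{-\delta_n})\le2n^{4/5}-k\delta_n,\qquad\ln M_H(r_ne^{\delta_n})\ge\tfrac12n^{4/5}+k\delta_n.\tag{7.2}$$
Since $k\delta_n\ge\alpha'n^{5/6}$, the first bound tends to $-\infty$. Together with (7.1) and Lemma 4.2, this proves (a).

(b) The second bound in (7.2) and Lemma 5.1 give $L(r_ne^{\delta_n})\ge k\delta_n$ w.h.p. Also $L(r_n)\le2n^{4/5}$ w.h.p. By (5.1),
$$\#\{j:|\zeta_j|<r_ne^{\delta_n}\}\ge\frac{L(r_ne^{\delta_n})-L(r_n)}{\delta_n}\ge\alpha'n-2n^{29/30}.\tag{7.3}$$
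By (a), w.h.p. all these zeros lie in the stated annulus.

For the angular statement we may assume $\varepsilon<\frac14$. A smooth function $\varphi$ with compact support in $\mathbb C\setminus\{0\}$ satisfies
$$\sum_j\varphi(\zeta_j)=\frac1{2\pi}\int_{\mathbb C}(\nabla^2\varphi)\ln|F| .$$
By Lemma 5.1, this sum has standard deviation at most $C\sqrt n\,\|\nabla^2\varphi\|_{L^1}$. Because $\mathbb E\ln|F|$ is radial, its mean is unchanged when $\varphi$ is replaced by its rotational average $\bar\varphi$.

Take $\varphi(re^{i\vartheta})=\varphi_1(r-r_n)\varphi_2(\vartheta)$, with fixed smooth factors taking values in $[0,1]$. Let $\varphi_1$ be supported in $(-\varepsilon,\varepsilon)$ and equal to $1$ near $0$. Let $\varphi_2$ be supported in the arc, with mean greater than $\frac{\alpha}{\alpha'}\cdot\frac\theta{2\pi}$. Then $\sum\varphi(\zeta_j)=\sum\bar\varphi(\zeta_j)+O_P(\sqrt n)$. By (a) and (7.3), this exceeds $\alpha\theta n/(2\pi)$ w.h.p.

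(c) Since $|F(0)|=\prod_j|\zeta_j|$, Lemma 5.1 and (5.1) give
$$\ln|F(w_n)/F(0)|=\sum_j\ln^+\frac{|w_n|}{|\zeta_j|}+O_P(\sqrt n).$$
By (7.3), w.h.p. the sum is at least $(\alpha'-o(1))\,n\ln(1+\varepsilon)$.

(d) Let $\psi_0=\psi(e^{1-d}r^{-2})$, and choose $s>r$ with $\ln(1+s^{-2})\le\psi_0$. By (5.1) and Lemmas 5.1 and 5.2,
$$\ln(s/r)\cdot\#\{j:|\zeta_j|>r\}\ge\big(L(r)-n\ln r\big)-\big(L(s)-n\ln s\big)\ge\tfrac12\psi_0n-O_P(\sqrt n).\qquad∎$$

*Proof of Theorem 3.2.* (a) Choose a fixed $d_0$ with $s_{d_0}>1-\varepsilon$. Lemmas 2.4 and 4.2 give the uniform convergence of $F/F(0)$. Thus, for every $\varepsilon$, w.h.p. all zeros have modulus greater than $1-\varepsilon$. Since $\sum_j\ln|\zeta_j|=\ln|b_0|=O_P(1)$, it follows that
$$\frac1n\sum_j\big|\ln|\zeta_j|\big|\to0\quad\text{in probability}.$$
On $|w|\le\frac12$, the function
$$\ln\frac{F(w)}{F(0)}=-\sum_{k\ge1}\frac{w^k}k\sum_j\zeta_j^{-k}$$
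tends to $0$ uniformly in probability. Cauchy's estimate gives $\sum_j\zeta_j^{-k}\to0$ in probability for each fixed $k\ge1$. Combining these facts, $\frac1n\sum_j(\zeta_j/|\zeta_j|)^{-k}\to0$ in probability. Weyl's criterion proves (a).

(b) This follows from (a) and Lemma 6.3.

(c) The claim on the smallest zero follows from $\prod_j|\zeta_j|=|b_0|=O_P(1)$. For the largest, take $r=1.1$, so that $e^{d-1}r^2\le0.45\ln n$. By (5.2) and Lemmas 5.1 and 5.2,
$$\sum_j\ln^+(|\zeta_j|/r)=L(r)-n\ln r\ge\frac{c\,n^{0.55}}{\ln n}-O_P(\sqrt n).$$
This is positive w.h.p. ∎

Theorem 3.2 has the following computational consequence. The algorithm is Barvinok's truncation of the logarithm [1]. We count arithmetic operations and allow one evaluation of the exponential.

**Corollary 7.1.** *Let the entries be subgaussian, let $d\ge\ln\ln n+3\ln\ln\ln n$, and fix $\varepsilon\in(0,1)$.*

*(a) There is a deterministic algorithm with input $(A+\mu J,\mu,\eta)$ that uses $n^{O_\varepsilon(d\ln(n/\eta))}$ operations. W.h.p., simultaneously for all $|\mu|\ge(1+\varepsilon)\mu_n$ and $\eta\in(0,1)$, it returns $\operatorname{per}(A+\mu J)$ with relative error at most $\eta$.*

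*(b) Let $|\mu|\le(1-\varepsilon)\mu_n$. Suppose that an algorithm approximates one of $\operatorname{per}(A+\mu J)$ and $\operatorname{per}(A)$ with relative error $\eta\in(0,1)$ and success probability $p$. Then, after a shift of its input, it approximates the other with relative error $\eta+o(1)$ and success probability $p-o(1)$.*

*Proof.* (a) Work on the event $\max_j|\zeta_j|\le1+\varepsilon/2$, and put $q=(1+\varepsilon/2)/(1+\varepsilon)$. Let $T_t$ be the Taylor polynomial of degree $t$ of $\ln P$ at $0$. Since $|\mu_n\zeta_j/\mu|\le q$,
$$|\ln P(1/\mu)-T_t(1/\mu)|\le\frac{nq^{t+1}}{1-q}.$$
This is at most $\eta/2$ for some $t=O_\varepsilon(\ln(n/\eta))$.

For $k\le n$, the coefficient of $z^k$ in $P$ is $(n^{\underline k})^{1-d}\sum_{|S|=k}a_S$. The algorithm computes the coefficients up to degree $t$ by enumeration, in $n^{O(dt)}$ operations. It obtains $T_t$ from the identity $P'=P\cdot(\ln P)'$ and returns $\mu^nN\exp(T_t(1/\mu))$. The relative error is at most $e^{\eta/2}-1\le\eta$.

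(b) By Theorem 3.2(a), the ratio of the two permanents tends to $1$ in probability. ∎

The running time in (a) is quasi-polynomial in the input size $n^d$ and in $1/\eta$, and has the same form as in [11].

## 8. Conclusion

For complex Gaussian tensors of fixed order at least three, the permanent leaves its zero-mean behavior at a critical modulus of the mean, and asymptotically at least half of the zeros accumulate there. For growing order the critical modulus is $(n!)^{-(d-1)/(2n)}$ for every entry distribution. In the complex Gaussian case, the threshold for all zeros to approach this circle is $d=(1+o(1))\ln\ln n$.

We have not shown that the radii $r_n$ of Theorem 3.1 converge, and we do not know what replaces the circle at fixed order for real entries. Theorem 3.2 leaves a window of width $3\ln\ln\ln n$ in the order. Finally, Corollary 7.1(b) is a reduction to the zero-mean problem, whose average-case hardness we do not prove.
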